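# Computing Tight Differential Privacy Guarantees Without a Worst-Case Pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical privacy accountants convolve one privacy loss distribution $k$ times. This is tight when a single pair of output distributions is the worst case at every step. The exponential mechanism and sampling without replacement have no such pair. We give an accountant that does not need one. If an adaptive adversary chooses among $d$ arbitrary pairs at each step, the accountant returns an upper bound $\hat\delta$ for the tight curve $\delta_k$ with $\hat\delta(\varepsilon)\le e^{\xi}\delta_k(\varepsilon-\xi)+\eta$. Its running time is $\tilde O(d\min\{d,1/\xi\}^{3/2}\xi^{-5/2})$, which is polylogarithmic in $k$ and $1/\eta$. The method rests on a bound for the value of adaptivity. For every $k$, and even for $d=\infty$, an adversary who makes only $r$ choices comes within $\tilde O(\min\{d/r,r^{-1/2}\})$ of $\delta_k$. The rate $1/r$ is optimal already for $d=2$. As an application, we approximate the optimal adaptive composition of $k$ exponential mechanisms in time polylogarithmic in $k$.

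## 1 Introduction

A differentially private (DP) [5] computation usually has many steps, each chosen after the earlier outputs are known. The classical composition theorems [6, 19] describe each step by one value of $(\varepsilon,\delta)$. Sharper bounds use the whole privacy loss distribution (PLD) [18, 20].

Koskela, Jälkö and Honkela [12, Thm. 6] wrote the tight $\delta(\varepsilon)$ of $k$ applications of a mechanism as an integral against the $k$-fold convolution of its PLD, and evaluated it with the FFT. Gopi, Lee and Wutschitz [8] reduced the dependence of the cost on $k$ to $\tilde O(\sqrt k)$. Ghazi, Kamath, Kumar and Manurangsi [7] reduced it to $\mathrm{polylog}(k)$ for a broad class of mechanisms.

These methods convolve PLDs that are fixed in advance. This is valid for adaptive compositions if each PLD comes from a pair of distributions that dominates all pairs available at that step [21]. Often no available pair does so, and an artificial dominating pair loses tightness. For sampling without replacement, the resulting bounds can be worse than those of Rényi DP [2, 15]. For the exponential mechanism, Dong, Durfee and Rogers [3] showed that adaptivity strictly increases the privacy loss. They found a recursion for the tight value, described it as intractable for moderate $k$, and derived upper bounds instead. Such a recursion can be discretised, but following it step by step takes at least $k$ operations.

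We extend both the formula of [12] and the $\mathrm{polylog}(k)$ running time of [7] to mechanisms without a worst-case pair (Theorem 5). The PLDs need not have densities, bounded support or finite moments. To our knowledge, this is the first accountant that approximates the tight adaptive curve to arbitrary accuracy in time sublinear in $k$ in this generality. The main step is to show that the number of adaptive decisions that matter does not grow with $k$ (Theorem 11).

## 2 Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(X)\in E)\le e^\varepsilon\Pr(\mathcal M(Y)\in E)+\delta$ for all neighbouring datasets $X\sim Y$ and all events $E$.

We use the composition experiment of [6]. A query and two neighbouring datasets determine an ordered pair $(P,Q)$ of output distributions. The allowed choices give a non-empty family of pairs.

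**Definition 2.** In a $k$-fold adaptive composition, an adversary selects a pair from the family $k$ times, each time knowing the previous answers. Under the first hypothesis every answer is drawn from the selected $P$, and under the second from the selected $Q$. For $\varepsilon\in\mathbb R$, let $\delta_k(\varepsilon)$ be the least $\delta$ such that $\Pr_1(E)\le e^\varepsilon\Pr_2(E)+\delta$ for every adversary and every event $E$ of its transcript.

Thus $\delta_k$ is the tight guarantee, and $\delta_0(\varepsilon)=(1-e^\varepsilon)_+$. If the datasets are fixed for the whole run, one uses a separate family for each ordered pair $X\sim Y$ and maximises at the end.

## 3 Privacy loss distribution

**Definition 3.** The PLD of $(P,Q)$ is the law $\omega$ of $\log\frac{\mathrm dP}{\mathrm dQ}$ under $P$. Its *curve* and its *excess* are
$$g_\omega(\varepsilon)=\int(1-e^{\varepsilon-s})_+\,\omega(\mathrm ds),\qquad D_\omega=g_\omega-\delta_0 .$$

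We recall some standard facts [8, 20, 21].

- The PLDs are the probability measures on $(-\infty,\infty]$ with $\int e^{-s}\omega(\mathrm ds)\le1$. We write $[s]$ for the point mass at $s$.
- We have $g_\omega(\varepsilon)=\sup_E\,(P(E)-e^\varepsilon Q(E))$. In particular, $g_\omega(0)$ is the total variation distance.
- A function $g$ is the curve of a PLD if and only if $\delta_0\le g\le1$ and $g$ is convex and non-increasing in $\alpha=e^\varepsilon$. Hence suprema and mixtures of curves are curves.

Differentiation shows that curves and excesses are 1-Lipschitz both in $\varepsilon$ and in $\alpha$. An excess is non-decreasing for $\varepsilon\le0$ and non-increasing for $\varepsilon\ge0$.

Write $(\omega*g)(\varepsilon)=\int g(\varepsilon-s)\,\omega(\mathrm ds)$, where $g(-\infty)$ denotes the limit. Let $u(\varepsilon)=1+e^\varepsilon$. Then $\omega*u\le u$ and $\omega*g_\nu=g_{\omega*\nu}=\nu*g_\omega$. So for every curve $g$ and every $b\ge0$,
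$$g_\omega\le g_{\omega'}+bu\quad\Longrightarrow\quad\omega*g\le\omega'*g+bu. \tag{3.1}$$
In particular, $\omega*g\ge g$.

Let $\mathcal F$ be the set of PLDs of the available pairs, and define
$$Tg=\sup_{\omega\in\mathcal F}\ \omega*g\qquad\text{(pointwise).}$$
The operator $T$ is monotone and sublinear, and it maps curves to curves. We call $S_1,\dots,S_k$ an *$\mathcal F$-sequence* if it is adapted to a filtration in which the conditional law of each $S_i$ given the past lies in $\mathcal F$.

The following recursion is standard dynamic programming. For bounded range mechanisms it is the recursion of [3].

**Lemma 4.** We have $\delta_k(\varepsilon)=\sup\mathbb E\,\delta_0(\varepsilon-S_1-\dots-S_k)=(T^k\delta_0)(\varepsilon)$, where the supremum is over all $\mathcal F$-sequences.

For $\mathcal F=\{\omega\}$ this is the integral formula of [12, Thm. 6]. In that case $T$ is linear, and its powers can be computed with the Fourier transform or by repeated squaring. With two or more PLDs, $T$ is in general nonlinear and neither device applies. Our main result is that $k$ applications of $T$ are nevertheless unnecessary.

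**Theorem 5.** Let $\mathcal F$ consist of $d$ arbitrary PLDs. Let $k\ge1$, $L\ge0$ and $\xi,\eta\in(0,1]$. Algorithm 1 returns a function $\hat\delta$ such that
$$\delta_k(\varepsilon)\le\hat\delta(\varepsilon)\le e^{\xi}\,\delta_k(\varepsilon-\xi)+\eta\qquad\text{for all }\varepsilon\le L .$$
It evaluates each curve $g_\omega$, $\omega\in\mathcal F$, at $\tilde O(\xi^{-1/2})$ points, and it uses
$$\tilde O\big(d\,\min\{d,1/\xi\}^{3/2}\,\xi^{-5/2}\big)$$
arithmetic operations on real numbers. Here $\tilde O$ hides an absolute constant and a fixed power of $L+\log\frac{2k}{\xi\eta}$.

This form of guarantee is the one used by Murtagh and Vadhan [19]. It allows very small values of $\delta$, since $\eta$ enters the cost only logarithmically. By the Lipschitz property it also gives $0\le\hat\delta(\varepsilon)-\delta_k(\varepsilon)\le3\xi+\eta$. The proofs are in the Appendix.

## 4 Interpolation of privacy curves

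We discretise by linear interpolation in $\alpha=e^\varepsilon$, following Doroshenko et al. [4]. The nodes are chosen to control a relative error, as in approximation schemes for dynamic programs [9]. It will be important that the error is relative to the excess.

Throughout, $\Lambda\ge2$ is a parameter and $\beta=e^{-\Lambda}$. Regard a curve $g$ and its excess $D$ as functions of $\alpha$, and let $\theta\in(0,1]$. Start from the cells $[0,1]$ and $[1,1/\beta]$. Bisect a cell $[a,b]$ whenever
$$g(a)+g(b)-2g\big(\tfrac{a+b}2\big)>\theta\min\{D(a),D(b)\}+\beta. \tag{4.1}$$
Let $C_\theta g$ be the linear interpolant on the final cells, continued as a constant beyond $1/\beta$.

**Lemma 6.** The function $C_\theta g$ is a curve, and $g\le C_\theta g\le g+\theta D+\beta u$. The construction uses $O(\Lambda^2\theta^{-1/2})$ cells and evaluations of $g$.

The PLD of $C_\theta g$ is discrete. For each node $\alpha_i>0$, its mass at $\log\alpha_i$ is $\alpha_i$ times the change of slope at $\alpha_i$. The remaining mass is at $+\infty$. When $g=g_\omega$, we denote this PLD by $C_\theta\omega$.

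## 5 Description of the method

### 5.1 Division into blocks

Consider an adversary who must use each selected pair for $m$ consecutive steps. Its family is $\{\omega^{*m}:\omega\in\mathcal F\}$, where $\omega^{*m}$ is the $m$-fold convolution. By Lemma 4, its value after $j$ blocks is
$$U_0=\delta_0,\qquad U_{j+1}=\sup_{\omega\in\mathcal F}\ \omega^{*m}*U_j .$$
We approximate $\delta_k$ by $U_r$ with $r=\lfloor k/m\rfloor$. Clearly $U_r\le\delta_k$.

### 5.2 Approximation of the recursion

We compute $\omega^{*m}$ by repeated squaring and discretise after every squaring, as in [7, 18]. We then run the $r$ steps of the block recursion. A final correction, justified in Section 7, turns the result into an upper bound.

**Algorithm 1 (Adaptive accountant).**

*Input:* the curves of $\mathcal F$, and $k,L,\xi,\eta$.

1. Set
$$\Lambda=L+\log\frac{300k}{\eta},\quad\theta=\frac{\xi}{10^5\Lambda^2},\quad\zeta=626\,\theta\Lambda,\quad r_0=\Big\lceil\min\Big\{\frac{2d+8\Lambda}{\theta},\Big(\frac{1500\Lambda}{\theta}\Big)^2\Big\}\Big\rceil .$$
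2. Let $m=2^\ell$ be the largest power of two not exceeding $\max\{1,k/r_0\}$. Set $r=\lfloor k/m\rfloor$ and $\theta'=\xi/(2r)$.
3. For each $\omega\in\mathcal F$, compute $\omega^{(0)}=C_\theta\omega$ and $\omega^{(i)}=C_\theta(\omega^{(i-1)}*\omega^{(i-1)})$ for $i=1,\dots,\ell$.
4. Set $G_0=\delta_0$, and compute $G_{j+1}=C_{\theta'}\big(\max_{\omega}\omega^{(\ell)}*G_j\big)$ for $j=0,\dots,r-1$.
5. Return $\hat\delta(\varepsilon)=e^{2\zeta}G_r(\varepsilon-2\zeta)+24\beta u(\varepsilon)$.

The convolutions in steps 3 and 4 are finite sums. They are evaluated only at the points requested by the test (4.1).

## 6 Mechanisms without a worst-case pair

### 6.1 The exponential mechanism

A mechanism has $a$-bounded range if, for each pair of neighbours, its privacy loss lies in $[t-a,t]$ for some $t\in[0,a]$. The exponential mechanism with parameter $a$ is the main example. Dong, Durfee and Rogers [3] showed that the optimal adaptive composition of such mechanisms equals that of the two-outcome pairs with privacy losses $t$ and $t-a$, where $t\in[0,a]$. This family is infinite, but $\tilde O(1/\xi)$ of its members suffice.

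**Corollary 7.** Let $0<a\le L$, and let $\delta_k$ be the optimal adaptive composition curve of $k$ mechanisms with $a$-bounded range. A function $\hat\delta$ with the guarantee of Theorem 5 can be computed in $\tilde O(\xi^{-5})$ operations.

### 6.2 Counting queries with sampling without replacement

Suppose each step draws a batch containing a fraction $q<1$ of the records, counts those satisfying an adaptively chosen predicate, and adds $\mathcal N(0,\sigma^2)$ noise. Neighbours differ by substituting $x'$ for $x$.

By the usual coupling [1, 21], we may draw the batch from the common records and then, with probability $q$, replace a random member $z$ by the differing record. Condition on the common records drawn and on $z$. If the predicate agrees on $x$ and $x'$, the resulting pair is trivial. Otherwise its value on $z$ equals its value on one of them. Up to translation and reflection, the pair is then
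$$\big(q\,\mathcal N(1,\sigma^2)+(1-q)\,\mathcal N(0,\sigma^2),\ \ \mathcal N(0,\sigma^2)\big)$$
or its reverse. Thus every one-step curve is at most a mixture of the curves of these two pairs.

For distinct $x,x',z$, both pairs occur on the datasets $(x,z,\dots,z)$ and $(x',z,\dots,z)$, through the predicates "equals $x$" and "equals $x'$". By (3.1), the tight curve is that of a family with $d=2$. Theorem 5 approximates it in $\tilde O(\xi^{-5/2})$ operations.

## 7 Error estimates

The error of Algorithm 1 has three sources:

1. the division into blocks;
2. the interpolation of the PLDs in step 3;
3. the interpolation of the value functions in step 4.

The third source contributes a factor $(1+\theta')^r\le e^{\xi/2}$. The same estimate applied to the second source would give $(1+\theta)^k$, so a different argument is needed.

In this section $\mathcal F$ may be infinite, and $d=|\mathcal F|\le\infty$. We assume
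$$\Lambda\ge2,\qquad\theta>0,\qquad\theta\Lambda\le10^{-5},$$
and put $\zeta=626\,\theta\Lambda$. We write
$$g\preceq_{\xi,b}g'\quad\text{if}\quad g(\varepsilon)\le e^\xi g'(\varepsilon-\xi)+b\beta u(\varepsilon)\ \text{ for all }\varepsilon .$$
A chain of such relations with $\sum\xi_i\le1$ implies the relation with parameters $(\sum\xi_i,\,3\sum b_i)$.

### 7.1 Random omission of steps

Let $T_\theta=(1-\theta)T+\theta I$. This is the operator of the family $\{(1-\theta)\omega+\theta[0]:\omega\in\mathcal F\}$, in which each step is omitted with probability $\theta$. The effect of the omissions is bounded uniformly in $k$ and $\mathcal F$.

**Lemma 8.** $\delta_k\preceq_{\zeta,2}T_\theta^k\delta_0$.

**Corollary 9.**

(a) If $\theta k\ge\max\{2j,8\Lambda\}$, then $\delta_{k+j}\preceq_{\zeta,4}\delta_k$.

(b) Let $\mathcal G$ be another family, with tight curve $\delta_k^{\mathcal G}$. Suppose that for every $\omega\in\mathcal F$ some mixture $\omega'$ of members of $\mathcal G$ satisfies $(1-\theta)D_\omega\le D_{\omega'}+\beta u$. Then $\delta_k\preceq_{\zeta,4k}\delta_k^{\mathcal G}$.

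Part (a) is an adaptive analogue, for two hypotheses, of the bounds of Le Cam [16] and Mammen [17] on the information in additional observations. Part (b) controls the second source of error.

### 7.2 Error from the division into blocks

For a finite family, $d$ additional blocks make up for the lost adaptivity. The proof uses the representation of adaptive sampling by pre-drawn lists, familiar from bandit theory [14].

**Lemma 10.** If $d<\infty$ and $r=\lfloor k/m\rfloor$, then $\delta_k\le U_{r+d}$.

The next theorem also covers infinite families.

**Theorem 11.** Let $r=\lfloor k/m\rfloor\ge2$. If
$$\theta\ge\min\Big\{\frac{2d+8\Lambda}{r},\ \frac{1500\Lambda}{\sqrt r}\Big\},$$
then $U_r\le\delta_k\preceq_{2\zeta,24}U_r$. Consequently, there is an absolute constant $C$ such that, for all $\mathcal F$, $k$, $m$ with $r\ge2$ and all $\varepsilon\ge0$,
$$0\le\delta_k(\varepsilon)-U_r(\varepsilon)\le C(\varepsilon+\log r)^2\min\Big\{\frac dr,\frac1{\sqrt r}\Big\}. \tag{7.1}$$

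For piecewise constant policies in the different setting of controlled diffusions, Krylov [13] proved the rate $r^{-1/6}$, and Jakobsen, Picarelli and Reisinger [10] proved $r^{-1/4}$. From that literature we borrow the idea of smoothing a value function to obtain a supersolution. Here the smoothing kernel is itself a PLD, so its cost can be paid for with additional blocks.

For bounded $d\ge2$, the rate in (7.1) is optimal up to logarithmic factors.

**Theorem 12.** Let $m$ be even and $k=mr$. There is a family of two PLDs with $\delta_k(0)-U_r(0)\ge10^{-5}/r$.

## 8 Conclusions

The tight curve of an adaptive composition can be approximated in time polylogarithmic in the number of steps, whether or not a worst-case pair exists. The result is a complexity bound: the constants have not been optimised, and we report no experiments. For $d=1$, the accountants of [7, 8] have a better dependence on the accuracy. We leave open whether the rate $r^{-1/2}$ in (7.1) can be improved to $1/r$ for infinite families, and how to treat families that change at every step.

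## References

1. B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*, 2018.
2. J. Bok. Can Rényi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120, 2026.
3. J. Dong, D. Durfee and R. Rogers. Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity. arXiv:1909.13830, 2019.
4. V. Doroshenko, B. Ghazi, P. Kamath, R. Kumar and P. Manurangsi. Connect the dots: tighter discrete approximations of privacy loss distributions. *PoPETs*, 2022.
5. C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
6. C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
7. B. Ghazi, P. Kamath, R. Kumar and P. Manurangsi. Faster privacy accounting via evolving discretization. *ICML*, 2022.
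8. S. Gopi, Y. T. Lee and L. Wutschitz. Numerical composition of differential privacy. *NeurIPS*, 2021.
9. N. Halman, D. Klabjan, C.-L. Li, J. Orlin and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM J. Discrete Math.* 28, 2014.
10. E. Jakobsen, A. Picarelli and C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. *Electron. Commun. Probab.* 24, 2019.
11. M. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Ann. Probab.* 8, 1980.
12. A. Koskela, J. Jälkö and A. Honkela. Computing tight differential privacy guarantees using FFT. arXiv:1906.03049, 2019.
13. N. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electron. J. Probab.* 4, 1999.
14. T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
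15. C. Lebeda, M. Regehr, G. Kamath and T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769, 2024.
16. L. Le Cam. On the information contained in additional observations. *Ann. Statist.* 2, 1974.
17. E. Mammen. The statistical information contained in additional observations. *Ann. Statist.* 14, 1986.
18. S. Meiser and E. Mohammadi. Tight on budget? Tight bounds for r-fold approximate differential privacy. *CCS*, 2018.
19. J. Murtagh and S. Vadhan. The complexity of computing the optimal composition of differential privacy. *TCC*, 2016.
20. D. Sommer, S. Meiser and E. Mohammadi. Privacy loss classes: the central limit theorem in differential privacy. *PoPETs*, 2019.
21. Y. Zhu, J. Dong and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.

## Appendix A. Proofs for the lemmas of Sections 3 and 4

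**Proof of Lemma 4.** Under the first hypothesis, the privacy losses of the steps form an $\mathcal F$-sequence. Their sum is the privacy loss of the transcript.

For any $\mathcal F$-sequence, put $x_i=\varepsilon-S_1-\dots-S_i$. By the definition of $T$, the process $(T^{k-i}\delta_0)(x_i)$ is a supermartingale. Hence
$$\delta_k(\varepsilon)\le\sup\mathbb E\,\delta_0(x_k)\le(T^k\delta_0)(\varepsilon).$$

Conversely, the adversary knows $x_{i-1}$ before step $i$. It can select an $\omega$ that maximises $(\omega*T^{k-i}\delta_0)(x_{i-1})$ up to any tolerance $\tau>0$. Since curves are 1-Lipschitz, this choice can be a step function of $x_{i-1}$, and so it is measurable. The strategy attains at least $(T^k\delta_0)(\varepsilon)-k\tau$. ∎

**Proof of Lemma 6.** The function $C_\theta g$ is convex and non-increasing in $\alpha$, and it lies between $g$ and $1$. So it is a curve.

On a final cell, $C_\theta g-g$ is concave and vanishes at the endpoints. It is therefore at most twice its value at the midpoint, and twice that value is the left side of (4.1). Since $D$ is monotone on the cell, the error is at most $\theta D+\beta$. For $\alpha\ge1/\beta$ the error is at most $1\le\beta u$.

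It remains to count the cells. On each initial cell, $g-D$ is affine, and $D$ and $|D'|$ are monotone with values in $[0,1]$. Let $D_\pm$ and $p_\pm$ be the suprema and infima of $D$ and $|D'|$ in the interior of a cell $[a,b]$. Put $s=\sqrt\theta$, and suppose that
$$D_++\beta\le(1+s)(D_-+\beta),\qquad p_++\beta^2\le(1+s)(p_-+\beta^2).$$
Since $b-a\le1/\beta$, the left side of (4.1) is then at most
$$\tfrac12(b-a)(p_+-p_-)\le\tfrac s2(b-a)(p_-+\beta^2)\le\tfrac s2(D_+-D_-+\beta)\le\theta D_-+\beta ,$$
and the cell is not bisected. By monotonicity, only $O(\Lambda/s)$ cells of a given depth violate one of the two suppositions. Cells of length at most $\beta$ are never bisected, so the depth is $O(\Lambda)$. ∎

## Appendix B. Error estimates

Let $H=\sup_{\omega\in\mathcal F}\big(1-\int e^{-s/2}\omega(\mathrm ds)\big)\in[0,1]$. For every $n$,
$$\sup_{\omega\in\mathcal F}g_{\omega^{*n}}\ge1-e^{-nH}u,\qquad\sup_{\omega\in\mathcal F}g_{\omega^{*n}}(0)\le\sqrt{2nH}. \tag{B.1}$$
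The first bound follows from $\min\{1,e^{\varepsilon-s}\}\le e^{(\varepsilon-s)/2}$. The second follows from the inequality $\mathrm{TV}^2\le1-\big(\int\sqrt{\mathrm dP\,\mathrm dQ}\big)^2$, applied to the $n$-fold products.

### B.1 Random omission of steps

**Proof of Lemma 8.** The family with omissions has parameter $(1-\theta)H\ge H/2$. If $kH>2\Lambda$, then (B.1) gives $T_\theta^k\delta_0\ge1-\beta u$, and the claim follows. So assume $kH\le2\Lambda$.

Take any $\mathcal F$-sequence and put
$$y_i=e^{-S_i/2},\qquad I_i=\mathbf 1\{S_i>\log2\},\qquad X_i=(e^{S_i}-1)\,\mathbf 1\{S_i\le\log2\}.$$
Conditionally on the past, $\mathbb E(1-y_i)\le H$. Since $\mathbb Ey_i^2\le1$, also $\mathbb E(1-y_i)^2\le2H$. Moreover,
$$e^{I_i}\le1+21(1-y_i)^2,\qquad e^{X_i}\le1+2(1-y_i)+77(1-y_i)^2 .$$
The first inequality holds because $21(1-2^{-1/2})^2>e-1$. The second is trivial for $y_i<2^{-1/2}$. Otherwise it is Taylor's formula at $y=1$ for $\exp(y^{-2}-1)$, whose second derivative is at most $56e<154$ for $y\ge2^{-1/2}$.

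Both conditional expectations are thus at most $1+156H$. Let $I=\sum I_i$ and $X=\sum X_i$. Then $\mathbb Ee^I$ and $\mathbb Ee^X$ are at most $e^{312\Lambda}$, and Markov's inequality gives
$$\Pr(I\le313\Lambda,\ X\le313\Lambda)\ge1-2\beta. \tag{B.2}$$

Now replace each $S_i$ by $0$, independently with probability $\theta$. The result is a sequence for the family with omissions. Let $S'$ be its sum, and let $S=\sum S_i$.

Fix $S_1,\dots,S_k$. With probability $(1-\theta)^I\ge e^{-2\theta I}$, no step with $I_i=1$ is omitted. Conditionally on this event, the mean of $e^{-S'}$ is
$$e^{-S}\prod_i(1+\theta X_i)\le e^{\theta X-S}.$$
Since $\delta_0(x)$ is convex and non-increasing in $e^x$, Jensen's inequality gives
$$\mathbb E\big[\delta_0(\varepsilon-\zeta-S')\mid S_1,\dots,S_k\big]\ge e^{-2\theta I}\,\delta_0(\varepsilon-\zeta+\theta X-S).$$
On the event in (B.2), the right side is at least $e^{-\zeta}\delta_0(\varepsilon-S)$. By Lemma 4,
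$$(T_\theta^k\delta_0)(\varepsilon-\zeta)\ge e^{-\zeta}\big(\mathbb E\,\delta_0(\varepsilon-S)-2\beta\big).$$
Taking the supremum over $\mathcal F$-sequences completes the proof. ∎

**Proof of Corollary 9.** (a) Let $K=k+j$ and $N\sim\mathrm{Bin}(K,1-\theta)$. Sublinearity of $T$ and induction give $T_\theta^K\delta_0\le\mathbb E\,\delta_N$. By the Chernoff bound,
$$\Pr(N>k)\le\Pr(K-N<\theta K/2)\le e^{-\theta K/8}\le\beta .$$
Since $\delta_n$ is non-decreasing in $n$, we get $T_\theta^K\delta_0\le\delta_k+\beta$. Apply Lemma 8 and use $e^\zeta\le2$.

(b) The excess of $(1-\theta)\omega+\theta[0]$ is $(1-\theta)D_\omega$. By (3.1), $T_\theta g\le T_{\mathcal G}g+\beta u$ for every curve $g$, where $T_{\mathcal G}$ is the operator of $\mathcal G$. Since $T_\theta u\le u$, induction gives $T_\theta^k\delta_0\le\delta_k^{\mathcal G}+k\beta u$. Apply Lemma 8. ∎

### B.2 Division into blocks

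**Proof of Lemma 10.** Fix one pair for each PLD, and fix a $k$-step adversary. For each pair, prepare an infinite list of independent samples under the true hypothesis. Answer each request with the first unused entry of the corresponding list. This gives the correct law of the transcript.

A block adversary can run this simulation, acquiring the next $m$ entries of a list whenever it needs them. If the $i$th pair is requested $k_i$ times, it acquires $\sum_i\lceil k_i/m\rceil\le r+d$ blocks. It spends any remaining blocks arbitrarily.

The original transcript is a function of the block transcript, and the function is the same under both hypotheses. The claim follows by post-processing. ∎

**Proof of Theorem 11.** If $\theta r\ge2d+8\Lambda$, combine Lemma 10 with Corollary 9(a), applied to the block family.

Now assume $\theta\ge1500\Lambda/\sqrt r$. Put
$$n_0=\lceil2\cdot10^5\Lambda^2/\theta\rceil,\qquad n=mn_0,\qquad t=\sup_{\omega\in\mathcal F}g_{\omega^{*n}}(0),$$
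so that $\theta r\ge6n_0$. If $mrH\ge\Lambda$, then $U_r\ge1-\beta u$ by (B.1), and we are done. If $t=0$, all members of $\mathcal F$ equal $[0]$, and we are done as well. In the remaining case, (B.1) gives $0<t\le\sqrt{\theta\Lambda/3}\le1/64$.

*Step 1: the smoothing kernel.* Let $\rho=t/(8\Lambda)$, and let $\kappa$ be the PLD of Lemma C.2. By Lemma C.1 and (C.1), every $\omega\in\mathcal F$ satisfies $\Psi_\omega(\rho)\le(128\Lambda)^2/n$. Hence $6m\Psi_\omega(\rho)\le\theta/2$. Iterating Lemma C.2(a) gives the inequality of measures
$$\kappa*\omega^{*j}\ge(1-\theta/2)\,\kappa\qquad(\omega\in\mathcal F,\ 0\le j\le m). \tag{B.3}$$

Choose $\omega_*\in\mathcal F$ with $g_{\omega_*^{*n}}(0)\ge t/2=4\Lambda\rho$. By Lemma C.2(b) and (3.1), for every $i$,
$$\kappa*U_i\le\omega_*^{*n}*U_i+\beta u\le U_{i+n_0}+\beta u. \tag{B.4}$$

*Step 2: a supersolution.* Write $A_\omega g=\omega*g-g$. This operator is linear, commutes with convolutions, and is non-negative on curves. For every $\omega\in\mathcal F$,
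$$U_{i+1}-U_i\ge\omega^{*m}*U_i-U_i=\sum_{j=0}^{m-1}\omega^{*j}*A_\omega U_i .$$
Convolving with $\kappa$ and using (B.3), we obtain
$$\kappa*(U_{i+1}-U_i)\ge m(1-\theta/2)\,A_\omega(\kappa*U_i).$$

We also smooth in time, by defining the curves
$$W_i=\sum_{j\ge0}\tfrac\theta2\big(1-\tfrac\theta2\big)^j\,\kappa*U_{i+j}.$$
Let $\Delta_i=W_{i+1}-W_i$. Averaging the previous inequality gives $\Delta_i\ge m(1-\theta/2)A_\omega W_i$. In addition,
$$\Delta_i=\tfrac\theta2\,\kappa*(U_{i+1}-U_i)+(1-\tfrac\theta2)\Delta_{i+1}\ge(1-\tfrac\theta2)\Delta_{i+1}.$$
Therefore $(1-\theta)A_\omega W\le\Delta_i/m$ holds for both $W=W_i$ and $W=W_{i+1}$. By linearity it holds for every $W$ on the segment between them. For such $W$,
$$T_\theta W=W+(1-\theta)\sup_\omega A_\omega W\le W+\Delta_i/m .$$
Applying this $m$ times and using monotonicity gives $T_\theta^mW_i\le W_{i+1}$.

*Step 3: conclusion.* We have $W_0\ge\delta_0$, $k\le m(r+1)$ and $(1-\theta/2)^{n_0}\le\beta$. Together with (B.4), these give
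$$T_\theta^k\delta_0\le W_{r+1}\le\kappa*U_{r+1+n_0}+\beta\le U_{r+3n_0}+2\beta u .$$
Lemma 8 gives $\delta_k\preceq_{\zeta,2}T_\theta^k\delta_0$. Since $\theta r\ge6n_0\ge8\Lambda$, Corollary 9(a) for the block family gives $U_{r+3n_0}\preceq_{\zeta,4}U_r$. Chaining the three relations yields $\delta_k\preceq_{2\zeta,24}U_r$.

For (7.1), take $\Lambda=\varepsilon+\log(48r)$ and let $\theta$ equal the minimum in the statement. If $\theta\Lambda>10^{-5}$, the bound is trivial for a large enough $C$. Otherwise $24\beta u(\varepsilon)\le1/r$, and the Lipschitz property gives $\delta_k(\varepsilon)-U_r(\varepsilon)\le6\zeta+1/r$. ∎

**Proof of Theorem 12.** Let $p=1/(16k)$ and
$$\omega_1=(1-\tfrac p4)[0]+\tfrac p4[\infty],\qquad\omega_2=(1-p)[0]+\tfrac{3p}4[\log3]+\tfrac p4[-\log3].$$
The excesses $(D_{\omega_1},D_{\omega_2})$ equal $(p/4,p/2)$ at $0$, and $(p/4,0)$ at $\log3$.

For $j\le k$ we have $0\le\delta_j-\delta_0\le jp\le1/16$. Each loss is non-zero with probability at most $p$, so
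$$|A_\omega\delta_j-D_\omega|=|A_\omega(\delta_j-\delta_0)|\le p/16 .$$
Call $\delta_{j+1}(x)-(\omega*\delta_j)(x)\ge0$ the *regret* of $\omega$ at $x$ when $j$ further steps remain. It is at least $p/8$ for $\omega_1$ at $x=0$, and also for $\omega_2$ at $x=\log3$.

Take an optimal deterministic block strategy for $\varepsilon=0$. By telescoping, $\delta_k(0)-U_r(0)$ is its expected total regret along the path $x_i=-S_1-\dots-S_i$. There are two cases.

- Along the history in which all losses vanish, the strategy uses $\omega_1$ in some block. This history has probability at least $15/16$, and its regret is at least $mp/8=1/(128r)$.
- Along that history it always uses $\omega_2$. Consider the event that exactly one loss is non-zero, that it equals $-\log3$, and that it occurs in the first half of a block. This event has probability at least $\frac k2\cdot\frac p4\cdot\frac{15}{16}>\frac1{140}$. On it the regret is at least $\frac m2\cdot\frac p8=1/(256r)$.

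In both cases the expected regret exceeds $10^{-5}/r$. ∎

### B.3 Total error and running time

**Proof of Theorem 5.** The parameters of Algorithm 1 satisfy the assumptions of Section 7.

*Validity.* Interpolation only increases curves, so $G_r\ge U_r$ by (3.1). If $m=1$, then $U_r=\delta_k$. If $m>1$, then $r\ge r_0$ and Theorem 11 applies. In both cases $\hat\delta\ge\delta_k$.

*Accuracy.* Let $V^{(i)}$ be the tight curve of the family $\{\omega^{(i)}:\omega\in\mathcal F\}$ after $k_i=r2^{\ell-i}$ steps. Put $V^{(-1)}=\delta_{mr}\le\delta_k$.

For $i\ge1$, Lemma 6 shows that Corollary 9(b) applies to this family with $\mathcal G=\{\omega^{(i-1)}*\omega^{(i-1)}:\omega\in\mathcal F\}$. The value of $\mathcal G$ after $k_i$ steps is at most $V^{(i-1)}$. For $i=0$, the corollary applies with $\mathcal G=\mathcal F$. Hence
$$V^{(i)}\preceq_{\zeta,4k_i}V^{(i-1)}\qquad(0\le i\le\ell).$$

Lemma 6 and induction give $G_r\le(1+\theta')^r(V^{(\ell)}+r\beta u)$. Therefore
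$$\hat\delta\preceq_{2\zeta,24}G_r\preceq_{\xi/2,2r}V^{(\ell)}.$$
Since $\ell+3\le2\Lambda$, the first parameters in the whole chain sum to $\xi/2+(\ell+3)\zeta\le\xi$. The second parameters sum to at most $24+2k+8k\le34k$. So $\hat\delta\preceq_{\xi,102k}\delta_k$. For $\varepsilon\le L$, the additive term is at most $204k\beta e^L\le\eta$.

*Cost.* Each $\omega^{(i)}$ has $N=O(\Lambda^2\theta^{-1/2})=\tilde O(\xi^{-1/2})$ atoms. Each $G_j$ has $N'=O(\Lambda^2\sqrt{r/\xi})$ nodes. A piecewise linear curve is evaluated by binary search.

Step 3 makes $O(N)$ evaluations of each input curve and $O(d(\ell+1)N^2\log N)$ further operations. Step 4 takes $O(r\,d\,NN'\log N')=\tilde O(d\,r^{3/2}/\xi)$ operations. Finally, $r\le2r_0=\tilde O(\min\{d,1/\xi\}/\xi)$. ∎

**Proof of Corollary 7.** Put $x=e^t$ and $c=e^{-a}$. The outcome with loss $t$ has $Q$-probability $\pi=(1/x-c)/(1-c)$, which is monotone in $x$. In the variable $\alpha$, the excess is
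$$D(\alpha)=\pi\,(x-\alpha)_+\quad(\alpha\ge1),\qquad D(\alpha)=(1-\pi)(\alpha-cx)_+\quad(\alpha\le1).$$

Take $\Lambda$ and $\theta$ as in Algorithm 1, and put $\lambda=\log\frac\pi{1-\pi}$. Let $\mathcal G$ consist of the members with $\lambda\in\theta\mathbb Z$ and $|\lambda|\le\Lambda+a+1$. Then $|\mathcal G|=\tilde O(1/\xi)$.

A member with $|\lambda|>\Lambda+a$ has $D\le D(1)\le\min\{\pi e^a,1-\pi\}\le\beta$. Any other member lies between two consecutive members of $\mathcal G$. Mix these two so that their values of $x$ average to its value of $x$. Their values of $\pi$ and $1-\pi$ are at least $e^{-\theta}$ times its values. By Jensen's inequality, the mixture has excess at least $(1-\theta)D$.

Corollary 9(b) now gives $\delta_k^{\mathcal G}\le\delta_k\preceq_{\zeta,4k}\delta_k^{\mathcal G}$. Run Algorithm 1 on $\mathcal G$ with accuracies $\xi/2$ and $\eta/4$, and call the output $\tilde\delta$. Then $\hat\delta(\varepsilon)=e^\zeta\tilde\delta(\varepsilon-\zeta)+4k\beta u(\varepsilon)$ has the required properties. ∎

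## Appendix C. Auxiliary results

For $S\sim\omega$, write $R=e^{-S}$. With $\varphi(v)=\min\{v^2,v\}$, define
$$\Psi_\omega(\rho)=\mathbb E\,\varphi\Big(\frac{|1-R|}\rho\Big)+\frac{1-\mathbb ER}\rho .$$
For $0<\rho\le K$ we have
$$\Psi_\omega(\rho)\le(K/\rho)^2\,\Psi_\omega(K). \tag{C.1}$$
Klass [11] used the function $\varphi$ to estimate the mean absolute value of a sum. The next lemma is a version of his lower bound for products of likelihood ratios.

**Lemma C.1.** If $0<t\le1/64$ and $g_{\omega^{*n}}(0)\le t$, then $\Psi_\omega(16t)\le1/n$.

*Proof.* Put $K=16t\le1/4$ and $\Psi=\Psi_\omega(K)$. Since $\mathbb E|1-R|+1-\mathbb ER=2g_\omega(0)\le2t$, we have $\Psi\le1/8$. Suppose that $n\Psi>1$. Then some integer $j\le n$ satisfies $1/2\le j\Psi\le1$.

Realise $\omega$ by the pair $P=\omega$ and $Q=e^{-s}\omega+(1-\mathbb ER)[-\infty]$. Let $\psi$ be $(1-R)/K$ clipped to $[-1,1]$, with $\psi=-1$ at $-\infty$. Let $\chi_P$ and $\chi_Q$ be the means of $e^{\mathrm i\psi}$ under $P$ and $Q$. Then
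$$\chi_P-\chi_Q=\mathbb E\big[(1-R)(e^{\mathrm i\psi}-1)\big]+(1-\mathbb ER)(1-e^{-\mathrm i}).$$
Note that $(1-R)\psi=K\varphi(|1-R|/K)$. So this difference has modulus at most $K\Psi$, and imaginary part at least $(\sin1)K\Psi\ge0.8K\Psi$.

Also $|\chi_P|\ge1-\mathbb E\psi^2/2\ge1-\Psi/2$, which gives $|\chi_P|^j\ge1/2$. Let $w=\chi_Q/\chi_P-1$ and $y=j|w|$. Then $0.4K\le y\le2K\le1/2$, and
$$|(1+w)^j-1|\ge y-(e^y-1-y)\ge0.7y .$$
Thus $|\chi_P^j-\chi_Q^j|\ge0.14K>2t$.

On the other hand, $\chi_P^j$ and $\chi_Q^j$ are the means of one function of modulus one under $P^{\otimes j}$ and $Q^{\otimes j}$. They differ by at most $2g_{\omega^{*j}}(0)\le2t$. This is a contradiction. ∎

**Lemma C.2.** For $0<\rho\le1/4$ there is a PLD $\kappa$ with the following properties.

(a) For every PLD $\omega$, we have $\kappa*\omega\ge(1-6\Psi_\omega(\rho))\,\kappa$ as measures.

(b) For every PLD $\nu$ with $g_\nu(0)\ge4\Lambda\rho$, we have $g_\kappa\le g_\nu+\beta$.

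*Proof.* Let $Y$ have density $1/(\pi\cosh y)$, so that $\mathbb Ee^{zY}=1/\cos(\pi z/2)$ for $|z|<1$. Put $\mu=-\log\cos(\pi\rho/2)\in[0,\rho]$, and let $\kappa$ be the law of $Z=\mu+\rho Y$. Then $\mathbb Ee^{-Z}=1$, so $\kappa$ is a PLD. We denote its density by $\kappa$ as well.

(a) We have $|(\log\kappa)'|\le1/\rho$ and $(\log\kappa)''\ge-1/\rho^2$. Fix $x$, and put $c=(\log\kappa)'(x)$ and $v=|1-R|/\rho$. With the convention $\kappa(-\infty)=0$, we claim that
$$\frac{\kappa(x+\log R)}{\kappa(x)}\ge1+c(R-1)-6\varphi(v).$$
For $v\ge1/2$, the right side is at most $1+v-6\varphi(v)\le0$. For $v<1/2$, the left side is at least $1+c\log R-(\log R)^2/(2\rho^2)$. In this range $|\log R-(R-1)|\le(R-1)^2$ and $|\log R|\le2|R-1|$, so the left side is at least $1+c(R-1)-3v^2$. This proves the claim.

The density of $\kappa*\omega$ at $x$ is $\mathbb E\,\kappa(x+\log R)$. Taking expectations in the claim gives (a).

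(b) For $\varepsilon\ge0$,
$$D_\kappa(\varepsilon)\le\Pr(Z>\varepsilon)\le\mathbb Ee^{(Z-\varepsilon)/(2\rho)}.$$
For $\varepsilon<0$, using $\mathbb Ee^{-Z}=1$,
$$D_\kappa(\varepsilon)=\mathbb E(e^{\varepsilon-Z}-1)_+\le\mathbb Ee^{(\varepsilon-Z)/(2\rho)}.$$
In both cases $D_\kappa(\varepsilon)\le3e^{-|\varepsilon|/(2\rho)}$. For $|\varepsilon|\ge4\Lambda\rho$ this is at most $3\beta^2\le\beta$. Since excesses are non-negative and 1-Lipschitz, for every $\varepsilon$ we get
$$D_\kappa(\varepsilon)\le\beta+(4\Lambda\rho-|\varepsilon|)_+\le\beta+D_\nu(\varepsilon).\qquad∎$$
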